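# On the Limits of Policy Optimization under Distribution Shift: Last Iterates, Best Iterates, and List Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Kakade, Lee and Mahajan showed that natural policy gradient with log-linear policies competes with any comparator, from any start distribution to which its critic transfers. Their guarantee is for the best of $K$ iterates, with error of order $1/\sqrt K$, and the best iterate may depend on the start distribution. We show that no sample-efficient algorithm can shorten this list.

We construct problems with two actions, $d$ features, zero transfer error and relative condition number at most one. On them, $K$ natural gradient iterates achieve error $1/\sqrt K$. Any algorithm that outputs $K$ stationary policies has error at least $1/(5\sqrt K)$ unless it uses $\exp(d/\mathrm{poly}(K))$ episodes. In particular, a last-iterate guarantee costs $e^{\Omega(d)}$ episodes, although one policy that serves every start distribution always exists. We also prove an exponential lower bound for an optimal comparator with transfer error $O(1/d)$, and PPAD-hardness for a known model with discount factor $1/2$.

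## 1 Introduction

Agarwal et al. (2021), henceforth AKLM, prove two kinds of guarantee for natural policy gradient. In the tabular case, the last iterate is nearly optimal from all start states. With log-linear policies, their algorithm Q-NPG trains from a restart distribution $\nu$ and is evaluated from a different distribution $\rho$. Its critic has to be accurate only on the states that a comparator visits from $\rho$. The error there is called the *transfer error*.

The second guarantee says only that some iterate is good. Since Q-NPG never sees $\rho$, what it really produces is a list of policies, with a possibly different winner for each $\rho$. This could be a side effect of the regret analysis. In other settings, regularization, optimism or growing step sizes turn such bounds into last-iterate bounds. One might also hope to run many iterations and distill them into a few policies.

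We show that neither is possible under the transfer error assumption, for any sample-efficient algorithm.

### 1.1 Our Contributions

Table 1 summarizes the results. In every row there are two actions and the relative condition number is at most one. The transfer error bound holds for all log-linear policies, whereas AKLM need it only along the iterates.

| Result | Comparator | Transfer error | Horizon $1/(1-\gamma)$ | Lower bound |
|---|---|---|---|---|
| Theorem 4.1 | not necessarily optimal | $0$ | $2$ | Finding one good log-linear policy is PPAD-hard |
| Theorem 5.1 | not necessarily optimal | $0$ | $10d$ | $K$ policies with error below $1/(5\sqrt K)$ need $\exp(d/\mathrm{poly}(K))$ episodes |
| Theorem 6.1 | optimal | $O(1/d)$ | $n^4$ | $K$ policies with error below $1/K$ need $e^{\Omega(n)}$ episodes |

*Table 1: The error of a list is the error of its best member, under the worst start distribution.*

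**Zero transfer error.** Theorem 5.1 is the main result. On the same instances Q-NPG achieves error $1/\sqrt K$, so the list size needed for error $\epsilon$ is $\Theta(1/\epsilon^2)$. The lower bound restricts only the number of episodes and the size of the output. The algorithm may perform any computation and any number of internal iterations.

**The optimal comparator.** AKLM's best-iterate bound pays $\sqrt{\epsilon_{\rm bias}}/(1-\gamma)$ for transfer error $\epsilon_{\rm bias}$, with no dimension factor. Theorem 6.1 shows that a guarantee for a single policy must pay an extra factor $\sqrt d$, up to powers of the horizon.

**Techniques.** We first show that the least-squares critic can be programmed to return the expected outcome of any test performed on the policy. We then design a test whose outcome is nearly orthogonal to the tested policy, and whose outcomes for different policies cannot cancel. The design starts from a classical map without approximate fixed points and amplifies it by a sequence of tensor contractions.

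## 2 Related Work

Transfer error was introduced by AKLM and combined with exploration by Agarwal et al. (2020). Alfano and Rebeschini (2022) and Yuan et al. (2023) prove last-iterate bounds for log-linear policies. They also control the critic on distributions induced by the iterates, through further error or concentrability conditions. Sherman et al. (2025) work under variational gradient dominance instead. Our results show that some additional or different hypothesis is necessary.

The earlier lower bounds known to us are of two kinds. Li et al. (2021) and the iteration bound of Barua and Khodadadian (2026) concern specific tabular update rules. Du et al. (2020), Lattimore et al. (2020), Krishnamurthy et al. (2025) and Li (2026) give settings in which finding a good policy at all is hard. On our instances Q-NPG is efficient, and only shortening its output is hard. Section 6 borrows the use of nearly orthogonal features from Du et al. and Lattimore et al.

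The closest ideas come from equilibrium computation. Lemma 5.1 adapts the path construction of Hirsch et al. (1989); see also Lin and Sternfeld (1985). Babichenko (2016) and Rubinstein (2016) use such paths for query lower bounds in games, the latter with error-correcting codes. Hiding a chain behind random vectors is standard in optimization lower bounds (Carmon et al., 2020). Daskalakis et al. (2023) show that stationarity makes equilibria of Markov games hard to compute. Our lists resemble the sparse coarse correlated equilibria that Foster et al. (2023) prove hard in Markov games. We have not seen the embedding of Lemma 4.1, the amplification of Lemma 5.2, or the resulting $1/\sqrt K$ lower bound in this literature.

## 3 Setting

We consider finite MDPs with discount factor $\gamma$. Rewards lie in $[-1,1]$, as in Li et al. (2021). AKLM use $[0,1]$, but their proof of (1) below does not use the sign of the rewards. Values are denoted by $V^\pi$ and $Q^\pi$. The normalized discounted visitation measure is $d^\pi_\rho$ for a state distribution $\rho$, and $d^\pi_\nu$ for a state-action distribution $\nu$.

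**Log-linear policies and the critic.** Features $\phi(s,a)\in\mathbb R^d$ have norm at most $B$, and $\pi_\theta(a|s)\propto\exp(\theta\cdot\phi(s,a))$. Define
$$
\mathcal L(w;\pi,\upsilon)=\mathbb E_{(s,a)\sim\upsilon}\big(Q^\pi(s,a)-w\cdot\phi(s,a)\big)^2,
\qquad
w^\pi=\arg\min_{\|w\|_2\le W}\mathcal L(w;\pi,d^\pi_\nu).
$$
Q-NPG starts from $\theta^{(0)}=0$ and sets $\theta^{(t+1)}=\theta^{(t)}+\eta\hat w^{(t)}$, where $\hat w^{(t)}$ estimates $w^{\pi^{(t)}}$.

**Transfer error.** Given a comparator $\pi^\star$ and a start distribution $\rho$, put
$$
\mathrm{gap}(\pi,\rho)=V^{\pi^\star}(\rho)-V^\pi(\rho),\qquad d^\star=d^{\pi^\star}_\rho\times\mathrm{Unif}_{\mathcal A}.
$$
The transfer error of $\pi$ is $\mathcal L(w^\pi;\pi,d^\star)$. With $\Sigma_\upsilon=\mathbb E_\upsilon[\phi\phi^\top]$, the relative condition number $\kappa$ is the least number with $\Sigma_{d^\star}\preceq\kappa\Sigma_\nu$.

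Suppose the iterates have transfer error at most $\epsilon_{\rm bias}$ and expected excess risk at most $\epsilon_{\rm stat}$. For a suitable $\eta$, AKLM's Theorem 6.1 gives
$$
\mathbb E\min_{t<K}\mathrm{gap}(\pi^{(t)},\rho)\le
\frac{BW}{1-\gamma}\sqrt{\frac{2\log|\mathcal A|}{K}}
+\sqrt{\frac{4|\mathcal A|\kappa\epsilon_{\rm stat}}{(1-\gamma)^3}}
+\frac{\sqrt{4|\mathcal A|\epsilon_{\rm bias}}}{1-\gamma}. \tag{1}
$$
With exact updates the iterates are deterministic, so one list satisfies (1) for all such $\rho$ at once.

**Definition 3.1.** An *instance* consists of an MDP, features, a restart distribution $\nu$, a comparator, and a set $\mathcal S_0$ of start states. It is *$\epsilon_{\rm bias}$-transferable* if, for every $\rho$ supported on $\mathcal S_0$, we have $\kappa\le1$ and every log-linear policy has transfer error at most $\epsilon_{\rm bias}$.

**Learners.** A learner uses AKLM's episodic sampling oracle. Each episode starts from $(s_0,a_0)\sim\nu$. The learner then acts in any history-dependent, randomized way, observing rewards and the *profile* $(\phi(s,a))_a$ of each state. Finally it outputs $K$ stationary policies. These are *feature-based*: each is an arbitrary map from profiles to action distributions. Appendix A.2 shows that our sample lower bounds extend to learners that see state names and output arbitrary stationary policies.

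A list of size one always exists, so our lower bounds concern the cost of finding it.

**Proposition 3.1 (One policy exists).** *Suppose $\Sigma_\nu\succ0$. For every $\epsilon>0$ there is a log-linear policy $\pi$ such that, for all $\rho$ and $\pi^\star$,*
$$
\mathrm{gap}(\pi,\rho)\le\epsilon+\frac{\sqrt{4|\mathcal A|\,\mathcal L(w^\pi;\pi,d^\star)}}{1-\gamma}.
$$

The proof is in Appendix A.1. From now on $\mathcal A=\{-1,+1\}$.

## 4 Warmup: Programming the Critic

### 4.1 An Embedding Lemma

All our instances are built from four ingredients.

- A finite set of *types* $c$, with feature vectors $\psi(c,a)\in\mathbb R^d$.
- A *test* of length $L$. At step $t$ it names a type $c_t$, possibly at random and depending on the earlier steps, and receives an action $a_t$. Its transcript is $\omega=(c_t,a_t)_{t\le L}$.
- A vector $v(\omega)\in\mathbb R^d$ of norm at most $W$.
- A set $\mathcal S_0$ of start states. Each has features, a *safe* action, and a payoff function $g_s(\omega,\omega')$. Its other action is called *risky*.

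We add restart states $h_1,\dots,h_d$ with $\phi(h_i,a)=a\sqrt d\,e_i$, and let $\nu$ be uniform on the pairs $(h_i,a)$. Thus $\Sigma_\nu=I$.

A safe action leads to an absorbing state with reward zero. A risky action, or either action at a restart state, launches two consecutive runs of the test, with transcripts $\omega$ and $\omega'$. During the runs, the state records the launching pair, the history and the current type $c$. Its features are $\psi(c,\cdot)$.

The payoff of a launch from $s\in\mathcal S_0$ is $g_s(\omega,\omega')$. The payoff of a launch from $(h_i,a)$ is
$$
a\sqrt d\,\big[(I+S(\omega'))\,v(\omega)\big]_i,
\qquad
S(\omega)=(1+\gamma^L)\sum_{t=1}^L\gamma^t\,\psi(c_t,a_t)\psi(c_t,a_t)^\top. \tag{2}
$$
At time $2L+1$ the process enters an absorbing state whose reward per step is $(1-\gamma)\gamma^{-(2L+1)}$ times the payoff. Absorbing states have zero features, and all other rewards are zero. The discounted return therefore equals the payoff. Rewards lie in $[-1,1]$ provided
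$$
|\text{payoff}|\le\gamma^{2L+1}/(1-\gamma). \tag{3}
$$
The comparator takes the safe action on $\mathcal S_0$, so its value there is zero.

**Lemma 4.1 (Embedding).** *For every feature-based policy $\pi$, we have $w^\pi=\mathbb E_\pi v(\omega)$. For every $\rho$ supported on $\mathcal S_0$,*
$$
\kappa\le(1-\gamma)\max_{s\in\mathcal S_0}\mathbb E_{a\sim\rm Unif}\|\phi(s,a)\|_2^2,
\qquad
\mathcal L(w^\pi;\pi,d^\star)=(1-\gamma)\,\mathcal L(w^\pi;\pi,\rho\times\mathrm{Unif}).
$$

**Proof.** Under a feature-based policy, $\omega$ and $\omega'$ are independent and identically distributed, and independent of the launching pair. Summing over the times $0,\dots,2L$ gives
$$
\Sigma_{d^\pi_\nu}=(1-\gamma)(I+\mathbb E S)\succ0.
$$
Next consider $\mathbb E_{d^\pi_\nu}[\phi\,Q^\pi]$. Reversing the launching action recorded in a test state preserves its visitation probability and its features, and negates its $Q$-values. So the test states contribute zero, as do the absorbing states. By (2) and independence, the restart states contribute $(1-\gamma)(I+\mathbb ES)\,\mathbb Ev$.

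The normal equations thus have the unique solution $\mathbb Ev$, which satisfies the norm constraint. The remaining claims hold because $d_\rho^{\pi^\star}$ puts mass $1-\gamma$ on $\rho$ and the rest on a state with zero features and zero value. ∎

We will twice use the following **paired types**. For $j\in[d]$ and $b\in\{\pm1\}$, type $(j,b)$ has features
$$
\psi((j,b),a)=(a-b)e_j.
$$
There is a start state $(j,b)$ with these features, safe action $b$, and payoff $-2b\,v_j(\omega)$. By Lemma 4.1,
$$
Q^\pi((j,b),a)=(a-b)w^\pi_j,
$$
so the critic is exact at these states. If $m_{j,b}$ is the mean action of $\pi$ on type $(j,b)$, then
$$
\mathrm{gap}(\pi,(j,b))=(b-m_{j,b})\,w_j^\pi. \tag{4}
$$
A log-linear policy has $m_{j,+}=m_{j,-}=\tanh\theta_j$. Also $\kappa\le2(1-\gamma)$.

### 4.2 A Lower Bound for Known Models

**Theorem 4.1.** *The following problem is PPAD-hard. The input is an explicit $0$-transferable instance with $\gamma=1/2$, and an inverse polynomial $\epsilon$. The task is to find $\theta$ with $\mathrm{gap}(\pi_\theta,s)\le\epsilon$ for all $s\in\mathcal S_0$.*

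**Proof.** Rubinstein (2018) proves that, for some constant $\epsilon_0>0$, finding an $\epsilon_0$-approximate Nash equilibrium is PPAD-hard in polymatrix games with bounded payoffs, degree three, and two actions per player.

Take such a game with $d$ players, padded so that $d$ is a square. Let $m\in[-1,1]^d$ be the vector of mean actions. Half the difference between player $j$'s payoffs for $+1$ and $-1$ is an affine function $(\beta+Mm)_j$. Her regret is $\max_{b=\pm1}(b-m_j)(\beta+Mm)_j$.

Use the paired types. The test has length one: it names $(i,+1)$ for a uniformly random $i$ and receives an action $a$. Put $v(\omega)=\xi(\beta+d\,a\,Me_i)$, with $\xi=1/\mathrm{poly}(d)$ small enough for (3). The instance has polynomial size and is $0$-transferable.

For $m=\tanh\theta$ we have $w^{\pi_\theta}=\xi(\beta+Mm)$. By (4), a solution with $\epsilon=\xi\epsilon_0/2$ gives every player regret at most $\epsilon_0/2$. Rounding $m$ to rationals completes the reduction. ∎

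## 5 Zero Transfer Error and the Optimal List Size

We now remove the complexity assumption, allow all feature-based policies, and determine the dependence on $K$.

**Theorem 5.1 (List size).** *There is an absolute constant $C$ with the following property. For all $K\ge1$ and $d\ge(2K)^C$, there is a finite family of $0$-transferable instances with*
$$
|\mathcal A|=2,\qquad 1/(1-\gamma)=10d,\qquad B=\sqrt d,\qquad W=\sqrt{2d},
$$
*and with common start distributions $\rho_\sigma$, $\sigma\in\{\pm1\}^d$, such that:*

*(a) On every instance, Q-NPG with $\eta=\sqrt{\log 2/K}$ and $\|\hat w^{(t)}-w^{\pi^{(t)}}\|_\infty\le1/(100\sqrt K)$ satisfies*
$$
\max_\sigma\min_{t<K}\mathrm{gap}(\pi^{(t)},\rho_\sigma)\le\frac1{\sqrt K}.
$$
*Such estimates can be obtained with probability $0.99$ from $\mathrm{poly}(d)$ episodes.*

*(b) For every learner that uses at most $\exp(d/(2K)^C)$ episodes and outputs $\pi_1,\dots,\pi_K$, there is an instance on which, with probability at least $0.99$,*
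$$
\max_\sigma\min_{t\le K}\mathrm{gap}(\pi_t,\rho_\sigma)\ge\frac1{5\sqrt K}.
$$

In (b) the bad start distribution depends on the output. For $K=1$ it can be fixed in advance, which rules out high-probability last-iterate bounds even for one unknown $\rho$.

**Corollary 5.1 (Last iterates).** *For every learner that outputs one policy after at most $\exp(d/2^C)$ episodes, where $d\ge2^C$, there are a $0$-transferable instance and a fixed $\rho$ on its start states such that $\mathrm{gap}(\pi,\rho)\ge1/10$ with probability at least $1/500$.*

**Remark 5.1 (The comparator).** From $\rho_\sigma$, the values of the log-linear policies $\pi_{c\sigma}$ tend to the comparator's value as $c\to\infty$; see (7). So (b) also holds against the best value in the policy class.

### 5.1 A Map That Avoids Its Input

Let $\mathcal I=\{0,\dots,N\}$ with $N\ge4$. The *level* of a tuple in $\mathcal I^q$ is its largest entry. The level $\mathrm{lev}(P)$ of a tensor $P\in\mathbb R^{\mathcal I^q}$ is the largest level in its support, with $\mathrm{lev}(0)=0$. Put $\alpha=1-2^{-15}$.

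**Lemma 5.1 (Path map).** *There is a map $G:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal I}$, $400$-Lipschitz in the Euclidean norm, such that:*

1. *$G(z)$ is a nonnegative unit vector with at most three nonzero entries, and $\mathrm{lev}(G(z))\le\mathrm{lev}(z)+4$.*
2. *If $\|z\|_2\le1$ and $\mathrm{lev}(z)\le N-4$, then $z\cdot G(z)\le\alpha$.*

The proof is in Appendix B. A correlation of $\alpha$ is far too large for our purpose, since we need one well below $1/\sqrt K$. The next lemma reduces it while keeping the output nonnegative. Nonnegativity is what prevents the members of a list from cancelling each other.

**Lemma 5.2 (Amplification).** *For every $q\ge1$ there is a map $F:\mathbb R^{\mathcal I^q}\to\mathbb R^{\mathcal I^q}$ such that:*

1. *$F(P)$ is a nonnegative unit vector with at most $3^q$ nonzero entries, and $\mathrm{lev}(F(P))\le\mathrm{lev}(P)+4$.*
2. *On the set $\{P:\|P\|_2\le1,\ \mathrm{lev}(P)\le N-4\}$, the map $F$ is $402^q$-Lipschitz and $P\cdot F(P)\le\alpha^q$.*

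**Proof.** We contract one index at a time. Set $P_0=P$, and for $i=1,\dots,q$ define
$$
z_i(k)=\|P_{i-1}(k,\cdot)\|_2,\qquad x_i=G(z_i),\qquad
P_i=\alpha^{-1}\sum_{k\in\mathcal I}x_i(k)\,P_{i-1}(k,\cdot).
$$
Thus $P_i$ has $q-i$ indices, and $P_q$ is a scalar. Let $F(P)=x_1\otimes\dots\otimes x_q$. Each $z_i$ has level at most $\mathrm{lev}(P)$, which gives the first claim.

Now let $P$ lie in the stated set. If $\|P_{i-1}\|_2\le1$, then $\|z_i\|_2\le1$. The triangle inequality and Lemma 5.1 then give
$$
\|P_i\|_2\le\alpha^{-1}\,z_i\cdot G(z_i)\le1.
$$
By induction, $P\cdot F(P)=\alpha^qP_q\le\alpha^q$.

Take a second tensor $P'$ in the set, and let $E_i=\|P_i-P_i'\|_2$. Then $\|z_i-z_i'\|_2\le E_{i-1}$, so $\|x_i-x_i'\|_2\le400E_{i-1}$. Hence $E_i\le\alpha^{-1}(1+400)E_{i-1}\le402E_{i-1}$. Since all factors are unit vectors,
$$
\|F(P)-F(P')\|_2\le\sum_i\|x_i-x_i'\|_2\le400\sum_{i=0}^{q-1}402^iE_0\le402^qE_0.\qquad∎
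$$

### 5.2 The Hard Instances

**Parameters.** Let $\delta=1/(100\sqrt K)$, and let $q$ be the least integer with $\alpha^q\le\delta$. Put
$$
\Lambda=402^q,\qquad\zeta=\Lambda^{-8},\qquad N+1=\lfloor\exp(d/\Lambda^{17})\rfloor,\qquad J=\mathcal I^q,\qquad p=2e^{-\zeta^2d/2}.
$$
Then $\Lambda\ge\max(1/\delta,100q)$, so $|J|\le e^{\zeta^2d/100}$.

Since $q=O(\log 2K)$, we can choose $C$ with $\Lambda^{20}\le(2K)^C$. Then $\zeta^2d\ge\Lambda^4$. The episode budget $T\le\exp(d/\Lambda^{20})$ satisfies $4T\le N-4$, and $K\le N$.

For $x,y\in\mathbb R^d$, we write $xy$ for the coordinatewise product and $\langle x\rangle=\frac1d\sum_jx_j$ for the mean.

**The code.** Draw $u_k\in\{\pm1\}^d$, $k\in J$, independently and uniformly. Call the code *good* if every product of two or four codewords with distinct indices has mean at most $\zeta$ in absolute value. By Hoeffding's inequality, this fails with probability at most $|J|^4p$.

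Write $Ux=\sum_kx_ku_k$. For a good code, expanding the powers gives
$$
\big|\langle(Ux)^2\rangle-\|x\|_2^2\big|\le\zeta\|x\|_1^2,
\qquad
\langle(Ux)^4\rangle\le3\|x\|_2^4+\zeta\|x\|_1^4. \tag{5}
$$
For $y\in[-1,1]^d$, define
$$
P(y)_k=\tfrac12\big(\langle yu_k\rangle-\Lambda^{-2}\big)_+,\qquad f(y)=U\,F(P(y)).
$$
For every code, $\|f(y)\|_\infty\le\|F(P(y))\|_1\le\Lambda$. For a good code, (5) gives
$$
\langle f(y)^2\rangle\le1+\Lambda^{-6}. \tag{6}
$$

**The MDP.** Use the paired types. The test names each of the $2d$ types once, in a fixed order, and receives actions $a_{j,b}$. Put
$$
y_j(\omega)=\tfrac12(a_{j,+}+a_{j,-}),\qquad D_j(\omega)=\tfrac12(a_{j,+}-a_{j,-}),\qquad v(\omega)=f(y(\omega)).
$$
Add two more start states, called *guards*. They have zero features, opposite safe actions, and payoff $-\langle D(\omega)D(\omega')\rangle/\delta$. Their role is to penalize policies that treat the types $(j,+)$ and $(j,-)$ differently.

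The matrix $S$ in (2) is diagonal with entries at most $16$. Every payoff is therefore at most $17\Lambda\sqrt d\le5d$ in absolute value. Since $\gamma^{4d+1}\ge1/2$, condition (3) holds.

Let $\rho_\sigma$ put mass $1/(2d)$ on each state $(j,\sigma_j)$ and mass $1/4$ on each guard. For a feature-based policy, write $m=\mathbb Ey$, $\Delta=\mathbb ED$ and $w=w^\pi=\mathbb Ef(y)$. Then $m_{j,b}=m_j+b\Delta_j$. The two guards have the same profile, so on average the policy takes the risky action there with probability $1/2$. By (4),
$$
2\,\mathrm{gap}(\pi,\rho_\sigma)=\langle\sigma w\rangle-\langle mw\rangle-\langle\sigma\Delta w\rangle+\frac{\langle\Delta^2\rangle}{2\delta}. \tag{7}
$$
Log-linear policies have $\Delta=0$, so their critic is exact at the guards too. Our family consists of the instances with good codes. Each is $0$-transferable, and (6) gives $\|v\|_2\le W$.

### 5.3 Analysis

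Call $y\in[-1,1]^d$ *$\ell$-blind* if $\langle yu_k\rangle\le\zeta$ for every $k$ of level greater than $\ell$. We first describe the critic of a blind policy, and then show that a learner can produce only blind policies.

**Lemma 5.3.** *Suppose the code is good, and $\pi$ is a feature-based policy whose vector $m$ is $(N-4)$-blind. Then*
$$
\|w^\pi-f(m)\|_\infty\le\delta\qquad\text{and}\qquad\langle mw^\pi\rangle\le4\delta.
$$

**Proof.** We first check that, for every $y\in[-1,1]^d$, the tensor $P(y)$ has fewer than $2\Lambda^4$ nonzero entries and norm at most one. Take any set of at most $1/\zeta$ indices. Let $x_k=\langle yu_k\rangle$ on this set and $x_k=0$ elsewhere. By (5),
$$
\|x\|_2^2=\langle y\,Ux\rangle\le\langle(Ux)^2\rangle^{1/2}\le\sqrt2\,\|x\|_2.
$$
So $\|x\|_2^2\le2$. Since $2\Lambda^4\le1/\zeta$, there cannot be $2\Lambda^4$ correlations above $\Lambda^{-2}$. Applying the same bound to the support of $P(y)$ gives $\|P(y)\|_2\le1$.

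Now let $y$ be generated by $\pi$. Its coordinates are independent with mean $m$. Except with probability $|J|p$, we have $|\langle(y-m)u_k\rangle|\le\zeta$ for all $k$.

On this event, both $P(y)$ and $P(m)$ have level at most $N-4$, because $2\zeta\le\Lambda^{-2}$. By sparsity, they are within Euclidean distance $\zeta\Lambda^2$ of each other. Lemma 5.2 gives
$$
\|f(y)-f(m)\|_\infty\le\|F(P(y))-F(P(m))\|_1\le\sqrt{2\cdot3^q}\;\zeta\Lambda^3\le\Lambda^{-4}.
$$
Hence $\|w^\pi-f(m)\|_\infty\le\Lambda^{-4}+2\Lambda|J|p\le\delta$.

Finally, $F(P(m))$ is nonnegative and $\langle mu_k\rangle\le2P(m)_k+\Lambda^{-2}$. Therefore
$$
\langle mf(m)\rangle\le2\,P(m)\cdot F(P(m))+\Lambda^{-1}\le3\delta.
$$
Together with the first claim, this gives the second. ∎

**Lemma 5.4.** *For every learner using at most $T$ episodes, there is a good code for which, with probability at least $0.995$, the vectors $m^1,\dots,m^K$ of its output policies are all $4T$-blind.*

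**Proof.** Draw the code uniformly at random. Episode $t$ depends on the code only through its final reward. That reward is a function of the observed transcript and of $f(y_t)$, where $y_t$ is computed from the first run of the test. Put $y_t=0$ if the episode ends before this run is complete.

Consider a modified interaction with the same randomness. In episode $t$, we set all entries of $P(y_t)$ of level above $4(t-1)$ to zero before applying $F$. By Lemma 5.2, the reward then uses only codewords of level at most $4t$.

By induction, in the modified interaction $y_t$ is independent of the codewords of level above $4(t-1)$. Likewise, the outputs are independent of those of level above $4T$. By Hoeffding's inequality, except with probability $(T+K)|J|p$, every $y_t$ is $4(t-1)$-blind and every output is $4T$-blind.

On that event the modification changes nothing, so the two interactions coincide. The probability that the code is bad or the event fails is at most
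$$
3|J|^4p\le6e^{-0.46\Lambda^4}<10^{-3}.
$$
Averaging over good codes gives the claim. ∎

**Proof of Theorem 5.1(b).** Work on the event of Lemma 5.4, and put $x^t=F(P(m^t))$. Let $\lambda$ be any probability vector on $[K]$, and let $x=\sum_t\lambda_tx^t$. The $x^t$ are nonnegative unit vectors, so
$$
\|x\|_2^2\ge\sum_t\lambda_t^2\ge1/K,\qquad\|x\|_1\le\Lambda.
$$
Since $\Lambda\ge100\sqrt K$, (5) gives $\langle(Ux)^2\rangle\ge0.99\|x\|_2^2$ and $\langle(Ux)^4\rangle\le3.01\|x\|_2^4$. By Hölder's inequality,
$$
\max_{z\in[-1,1]^d}\sum_t\lambda_t\langle zf(m^t)\rangle=\langle|Ux|\rangle
\ge\frac{\langle(Ux)^2\rangle^{3/2}}{\langle(Ux)^4\rangle^{1/2}}\ge\frac{0.56}{\sqrt K}.
$$
By the minimax theorem, a single $z\in[-1,1]^d$ has $\langle zf(m^t)\rangle\ge0.56/\sqrt K$ for every $t$.

Round $z$ to a random $\sigma\in\{\pm1\}^d$ with independent coordinates and mean $z$. By (6), each $\langle\sigma f(m^t)\rangle$ has variance at most $2/d$. We have $2K/(d\delta^2)<1$, so Chebyshev's inequality and a union bound yield a $\sigma$ with
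$$
\langle\sigma f(m^t)\rangle\ge0.56/\sqrt K-\delta\qquad\text{for all }t.
$$
Fix $t$ and consider (7) for $\pi_t$. Lemma 5.3 gives $\langle\sigma w\rangle\ge0.56/\sqrt K-2\delta$ and $\langle mw\rangle\le4\delta$. Also $\langle w^2\rangle\le2$ by (6) and Jensen's inequality, so
$$
\langle\sigma\Delta w\rangle\le\frac{\langle\Delta^2\rangle}{2\delta}+\frac{\delta\langle w^2\rangle}2\le\frac{\langle\Delta^2\rangle}{2\delta}+\delta.
$$
Therefore
$$
\mathrm{gap}(\pi_t,\rho_\sigma)\ge\frac12\Big(\frac{0.56}{\sqrt K}-7\delta\Big)=\frac{0.245}{\sqrt K}.\qquad∎
$$

**Proof of Theorem 5.1(a).** This is the usual exponential weights argument. The iterates have $\Delta=0$ and $m^{(t)}=\tanh\theta^{(t)}$. The function $\log\cosh$ has derivative $\tanh$ and is $1$-smooth, and $|x|\le\log2+\log\cosh x$. Hence, for each $j$ and $\sigma$,
$$
\sum_{t<K}(\sigma_j-m^{(t)}_j)\,\hat w_j^{(t)}\le\frac{\log2}\eta+\frac\eta2\sum_{t<K}(\hat w^{(t)}_j)^2.
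$$
By (6) and the accuracy assumption, $\langle(\hat w^{(t)})^2\rangle\le2$. Average over $j$ and replace each estimate by the exact critic, at a cost of $2\delta$ per round. By (7), the average gap is at most $\sqrt{\log2/K}+\delta\le1/\sqrt K$.

For the sample bound, note that $S(\omega')$ is diagonal and observed. An episode from $h_i$ therefore reveals $f_i(y)$, an unbiased estimate of $w^\pi_i$ bounded by $\Lambda\le d$. Hoeffding's inequality and a union bound finish the proof. ∎

**Proof of Corollary 5.1.** Let $\rho_{j,b}$ put mass $1/2$ on $(j,b)$ and $1/4$ on each guard. Then $\rho_\sigma$ is the average of the $\rho_{j,\sigma_j}$.

On the event in Theorem 5.1(b), the numbers $\mathrm{gap}(\pi,\rho_{j,\sigma_j})$ have mean at least $1/5$ over $j$. By (4), their variance is at most $\langle w^2\rangle\le2$. By Cantelli's inequality, at least a $1/201$ fraction of them are at least $1/10$.

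So a uniformly random pair $(j,b)$ gives gap at least $1/10$ with probability at least $0.99/402>1/500$. Some fixed pair does as well. ∎

## 6 Competing with the Optimal Policy

The comparator in Theorem 5.1 is not optimal, which (1) allows. We now obtain a lower bound against $V^\star$, in exchange for a small positive transfer error.

**Theorem 6.1 (Optimal comparator).** *Let $n$ be sufficiently large, and let $d>8n^2$ be a multiple of $2n$. There is a finite family of $(2^{15}/d)$-transferable instances with an optimal comparator and*
$$
|\mathcal A|=2,\qquad1/(1-\gamma)=n^4,\qquad B=\sqrt d,\qquad W=64n^{3/2},
$$
*with the following property. For every learner that uses $T\le e^{n/40}$ episodes and outputs $K\le e^{n/40}$ policies, there is an instance on which, with probability at least $0.99$,*
$$
\max_{\rho\in\Delta(\mathcal S_0)}\ \min_{t\le K}\ \big(V^\star(\rho)-V^{\pi_t}(\rho)\big)\ge\frac1K.
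$$

**Remark 6.1 (The factor $\sqrt d$).** On these instances the last term of (1) is at most $512n^4/\sqrt d$. For $d=2n^{10}$, Q-NPG therefore reaches best-iterate error $O(1/n)$ with $\mathrm{poly}(n)$ iterations and episodes. A single policy has error at least $1$, however large $d$ is.

**Proof.** *Features.* Let $d'=d/(2n)$. Fix vectors $z_1,\dots,z_{2^n}\in\{\pm1/\sqrt{d'}\}^{d'}$ with
$$
|z_k\cdot z_l|\le\mu:=2\sqrt{n/d'}<1\qquad(k\ne l).
$$
They exist because a random choice fails with probability at most $4^ne^{-2n}<1$. The types are the pairs $(k,j)\in[2^n]\times[n]$, with
$$
\psi((k,j),a)=e_{j,a}\otimes z_k\in\mathbb R^{2n}\otimes\mathbb R^{d'}.
$$
An instance is specified by vectors $u_1,\dots,u_{2^n}\in\{\pm1\}^n$. There is one start state with the features of each type $(k,j)$, and its safe action is $u_k(j)$.

*The test.* The test performs a binary search for an index $k$ on which the policy often takes risky actions. It starts with $(\mathrm{lo},\mathrm{hi})=(0,2^n)$. In each round it sets $k=(\mathrm{lo}+\mathrm{hi})/2$, names the types $(k,1),\dots,(k,n)$, and computes $\hat p=\frac1n\sum_ja_ju_k(j)$ from the actions received.

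- If $\hat p\le1/4$, it moves left, setting $\mathrm{hi}=k$.
- If $\hat p\ge3/4$, it moves right, setting $\mathrm{lo}=k$.
- Otherwise it stops with result $k$.

After $n$ moves, the result is $\mathrm{hi}=\mathrm{lo}+1$. We pad the test to length $L=n^2$ with a fixed type. Writing $k(\omega)$ for the result, define
$$
g_{(k,j)}(\omega,\omega')=-64n\,\mathbf 1\{k(\omega)=k\},
\qquad
v(\omega)=-64n\sum_je_{j,-u_{k(\omega)}(j)}\otimes z_{k(\omega)}.
$$

*The assumptions hold.* Payoffs from start states are nonpositive. Safe actions are therefore optimal there, and we extend them to an optimal comparator.

We have $\|v\|_\infty=64n/\sqrt{d'}$, $\|\psi\|_\infty=1/\sqrt{d'}$ and $|\psi\cdot v|\le64n$. So the payoffs (2) are at most $64n\sqrt{2n}\,(1+2n^2)$ in absolute value, and (3) holds for large $n$.

At a start state $(k,j)$, the number $\psi((k,j),a)\cdot v(\omega)$ equals the payoff of action $a$ when $k(\omega)=k$. Otherwise that payoff is zero and the number is at most $64n\mu$ in absolute value. Lemma 4.1 now gives $\kappa\le1$ and transfer error at most $n^{-4}(64n\mu)^2=2^{15}/d$.

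*Every policy that misses the last vector fails somewhere.* For a feature-based policy, let $p_k$ be the expectation of $\hat p$ at index $k$. Suppose $p_{2^n}\le1/2$.

Consider the deterministic search that moves left when $p_k\le1/2$ and right otherwise. Except with probability $2ne^{-n/128}\le1/2$, the test has $|\hat p-p_k|\le1/8$ at every midpoint of this search that it visits. In that case it follows the deterministic search until it stops.

A midpoint at which it stops has $p_k\le7/8$. If it completes the search, its result is either $2^n$ or a midpoint at which it moved left, so $p_k\le1/2$. Thus, with probability at least $1/2$, the result lies in a fixed set of at most $n+1$ indices, each with $p_k\le7/8$.

One such index $k$ has probability at least $1/(2n+2)$. Let $\rho_k$ be uniform on the start states $(k,j)$. Then
$$
\mathrm{gap}(\pi,\rho_k)=\frac{1-p_k}2\cdot64n\cdot\Pr[k(\omega)=k]\ge\frac{2n}{n+1}>1. \tag{8}
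$$

*The learner misses the last vector.* Draw the $u_k$ independently and uniformly. The learner sees at most $2T$ runs of the test. Modify the interaction so that run $t$ always moves left at midpoints $k\ge t$.

In run $t$ we then have $\mathrm{lo}\le t-1$ throughout, so the result is at most $t$. By induction, the actions in run $t$ are independent of $(u_k)_{k\ge t}$. Since $2T<2^n$, the output policies are independent of $u_{2^n}$.

By Hoeffding's inequality, a forced move differs from the true rule with probability at most $e^{-n/32}$. An output policy has $p_{2^n}>1/2$ with probability at most $e^{-n/8}$. The total probability of these events is at most
$$
2Tne^{-n/32}+Ke^{-n/8}\le0.005.
$$
Hence, for some fixed instance, with probability at least $0.995$ every output $\pi_t$ satisfies (8) for some index $k_t$. All gaps are nonnegative, so $\rho=\frac1K\sum_t\rho_{k_t}$ proves the theorem. ∎

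## 7 Discussion

Small transfer error makes it easy to produce a list that contains a good policy for each start distribution. It also guarantees that a single such policy exists. Our results show that it does not make that policy findable, and that the $1/\sqrt K$ tradeoff attained by Q-NPG is optimal up to a constant on the hard instances.

The results also indicate how to avoid the obstruction. A learner that can sample from $\rho$ can evaluate the list and keep the winner. A learner may instead draw a fresh iterate at the start of each episode. Theorem 5.1 then forces the mixture to have $\Omega(1/\epsilon^2)$ components, because all members of a shorter list fail on the same $\rho$. General time-dependent policies are outside our lower bounds.

Two quantitative questions remain. Theorem 5.1 is sharp in $K$, but it does not address the factor $BW/(1-\gamma)$ in (1). Our sample lower bounds also use a growing horizon. For a fixed horizon we have only the computational bound of Theorem 4.1, and we do not determine the optimal list size.

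## A Proofs for Section 3

### A.1 Proof of Proposition 3.1

The use of Brouwer's theorem with softmax policies follows de Farias and Van Roy (2000). The loss defining $w^{\pi_\theta}$ is jointly continuous in $(w,\theta)$ and strongly convex in $w$. So $w^{\pi_\theta}$ is continuous in $\theta$.

Put $c=\log|\mathcal A|/((1-\gamma)\epsilon)$. The map $\theta\mapsto c\,w^{\pi_\theta}$ sends the ball of radius $cW$ to itself, so it has a fixed point. Let $\pi$ be the corresponding policy and $w=w^\pi$. Since $\pi$ is the softmax of $c\,w\cdot\phi$, at every state
$$
\max_aw\cdot\phi(s,a)-\mathbb E_{a\sim\pi(\cdot|s)}\,w\cdot\phi(s,a)\le\frac{\log|\mathcal A|}c=(1-\gamma)\epsilon.
$$
The performance difference lemma (Kakade and Langford, 2002) states that
$$
(1-\gamma)\,\mathrm{gap}(\pi,\rho)=\mathbb E_{s\sim d_\rho^{\pi^\star}}\big[\mathbb E_{a\sim\pi^\star}Q^\pi(s,a)-\mathbb E_{a\sim\pi}Q^\pi(s,a)\big].
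$$
Every action distribution is at most $|\mathcal A|$ times the uniform one. By Cauchy–Schwarz, replacing $Q^\pi$ by $w\cdot\phi$ therefore changes each of the two terms by at most $\sqrt{|\mathcal A|\,\mathcal L(w;\pi,d^\star)}$. ∎

### A.2 State Names Do Not Help

We show that Theorems 5.1(b) and 6.1 extend, on enlarged instances, to learners that see state names and output arbitrary stationary policies.

In each family, all instances have the same set of profiles. Let $R$ be divisible by the number of states with each profile, in every instance. The new states are the pairs (profile, label) with label in $[R]$.

For each profile, split the labels uniformly at random into equal parts, one for each old state with that profile. Entering an old state, whether by a transition or by an initial draw, now means entering a uniformly random label from its part. Absorbing labels stay fixed. Values, critics and transfer errors of feature-based policies are unchanged.

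The learner sees at most $T(2L+2)$ label draws. As $R\to\infty$, the draws for each profile are distinct with probability tending to one. In that case they are uniformly random distinct labels, independent of the underlying trajectory given its profiles. A learner that sees only profiles can therefore generate them itself.

Given everything observed, the unseen labels are still split uniformly among the remaining places. Fix an output policy, and average its action distribution in two ways: over the labels of each old state, and over all labels of each profile. By the law of large numbers for sampling without replacement, the two averages differ by $o(1)$ at every old state, with probability tending to one.

The first average is a policy of the old MDP with the same values as the output policy. The second is a feature-based policy that the simulating learner can compute. Values are continuous in the policy, and both lower bound proofs leave slack in the gap and in the probability. Taking $R$ large and fixing a split by averaging gives the claim. ∎

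## B Proofs for Section 5

**Proof of Lemma 5.1.** *Construction.* For $t\in[0,N]$, let $\Gamma(t)_k=\cos(\pi(t-k)/2)$ if $|t-k|\le1$, and $\Gamma(t)_k=0$ otherwise. This is a $(\pi/2)$-Lipschitz path of nonnegative unit vectors through $e_0,\dots,e_N$. Let $r(z)$ be the Euclidean distance from $z$ to the path.

Suppose $\|z-\Gamma(t)\|_2<1/4$ with $t\in[k,k+1]$. Then all coordinates other than $z_k$ and $z_{k+1}$ are below $1/4$, and one of these two exceeds $0.45$. Consequently
$$
\tau(z)=\frac{\sum_ll\,(z_l-1/4)_+}{\sum_l(z_l-1/4)_+}
$$
lies in $[k,k+1]$, and its denominator exceeds $1/5$. In particular,
$$
z\text{ has a coordinate above }0.45\text{ at an index within }1\text{ of }\tau(z). \tag{9}
$$
For $r(z)<1/4$, define
$$
\beta=\mathrm{clip}_{[0,1]}(2-16r),\qquad s=\mathrm{clip}_{[0,N]}(\tau+4-128r),\qquad
G(z)=\frac{(1-\beta)e_0+\beta\,\Gamma(s)}{\|(1-\beta)e_0+\beta\,\Gamma(s)\|_2}.
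$$
For $r(z)\ge1/8$, set $G(z)=e_0$. The two definitions agree where both apply.

The output is a nonnegative unit vector with at most three nonzero entries. Since $\tau(z)\le\mathrm{lev}(z)$, its level is at most $\mathrm{lev}(z)+4$.

*The Lipschitz bound.* The map is constant near any point with $r>1/8$. Near any other point, all vectors are within $1/4$ of a common $\Gamma(t)$.

There $\tau=k+y/(x+y)$, where $x=(z_k-1/4)_+$, $y=(z_{k+1}-1/4)_+$ and $x+y>1/5$. So $\tau$ is $5$-Lipschitz, $s$ is $133$-Lipschitz, and $\beta$ is $16$-Lipschitz.

The numerator of $G$ is thus Lipschitz with constant $16\sqrt2+133\pi/2<232$. Its norm is at least $1/\sqrt2$, so normalizing costs a factor of at most $\sqrt2$. Hence $G$ is locally $400$-Lipschitz everywhere, and therefore globally.

*No approximate fixed point.* Suppose that $\mathrm{lev}(z)\le N-4$ and $\|z-G(z)\|_2\le1/128$.

If $G(z)$ lies on the path, then $r(z)\le1/128$. So $\beta=1$ and $s\ge\tau+3$, with no clipping of $s$ because $\tau+4\le N$. Thus $G(z)=\Gamma(s)$ vanishes at all indices up to $\tau+2$.

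If $G(z)$ does not lie on the path, then $0<\beta<1$ and $s>0$. So $r>1/16$ and $0<s<\tau-4$. Thus $G(z)$ is supported on indices below $\tau-3$.

In both cases $G(z)$ vanishes at the index given by (9), which is a contradiction. Hence $\|z-G(z)\|_2>1/128$ whenever $\mathrm{lev}(z)\le N-4$. If also $\|z\|_2\le1$, then
$$
z\cdot G(z)=\tfrac12\big(\|z\|_2^2+1-\|z-G(z)\|_2^2\big)\le1-2^{-15}.\qquad∎
$$
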